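\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Wht}{\mathcal{W}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\Wass}{\operatorname{W}}
\newcommand{\SWass}{\operatorname{SW}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{From Equispaced Grids to Irregular Designs:\\
How Many Angles Does the Radon--CDT Orbit Metric Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Many Angles Does the Radon--CDT Orbit Metric Need?}
\institute{}
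\maketitle

\begin{abstract}
The whitened Radon cumulative distribution transform induces a metric on
affine classes of planar measures, which is evaluated in practice from $N$
equispaced projection angles. We show that this choice limits the worst-case
accuracy to order $N^{-1}$, whatever the post-processing. One fixed irregular
set of angles is polynomially better for all measures at once: up to
logarithms, its error is at most $N^{-29/28}$ in general and $N^{-9/8}$ for
bounded whitened support. The proof rests on sublinear closeness testing.
A random multilevel design attains the error $N^{-3/2}\sqrt{\log N}$, and no
adaptive randomized method improves on $N^{-3/2}$. Separating affine classes
with margin $\gamma$ thus takes about $\gamma^{-2/3}$ angles instead of
$\gamma^{-1}$.
\end{abstract}

\section{Introduction}

The \emph{Radon cumulative distribution transform} (R-CDT) describes a planar
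measure by the quantile functions of its projections \cite{kolouri}, and turns
the sliced Wasserstein distance \cite{bonneel} into an $\Leb^2$-distance.
Normalized variants are invariant under affine maps \cite{beckmann}.
Sonis, Bresch and Kutyniok \cite{sonis} showed that the orthogonal orbit of
the \emph{whitened R-CDT} (WR-CDT) is a complete affine invariant, and that
the distance between orbits is a metric $\dA$ on affine classes. They evaluate
it on $N$ equispaced angles and observe that it needs fewer angles than earlier
features. We ask how accurately $N$ angles can determine $\dA$, and whether
they should be equispaced.

For the sliced Wasserstein distance without alignment, equispaced quadrature
has error $\mathcal O(N^{-1})$ \cite{sisouk}. Randomization integrates a
Lipschitz function with error $\mathcal O(N^{-3/2})$ \cite{bakhvalov}; see
\cite{sisouk,minimax} for variance reduction adapted to slicing. This does not
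transfer directly to $\dA$, since every rotation pairs the angles differently,
and about $N^{3/2}$ rotations must be served by the same $N$ projections.
Estimates for measures with common projections
\cite{logan,khalfin,restricted} concern the planar objects rather than their
sliced distance. Closest in spirit to our work is the fact that generic
directions determine much larger finite point sets than equispaced ones
\cite{matousek}; see also \cite{tanguy}. That is an exact uniqueness statement
and gives no error bound for general measures.

We prove that equispaced angles have worst-case error of exact order $N^{-1}$,
even if the grid is rotated at random (Thm.~\ref{thm: equi}). We then show that
a single fixed set of angles beats this rate by a power of $N$, uniformly over
all measures (Thm.~\ref{thm: fixed}). To our knowledge, this is new also
without alignment. The main idea is that two distributions on $K$ bins can be
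compared with far fewer than $K$ samples \cite{chan}. Hence the directions in
which two measures differ have a short description, and random angles meet
every large set with such a description. Finally, we determine the optimal rate
for random designs, which is $N^{-3/2}$ up to a factor $\sqrt{\log N}$
(Thms.~\ref{thm: random} and~\ref{thm: lower}). The optimal exponent for fixed
designs remains open.

\section{Background and Limitation of Equispaced Angles}

Let $\T\coloneqq\R/2\pi\Z$ carry the uniform probability measure $u$, and set
$e_\theta\coloneqq(\cos\theta,\sin\theta)$. The equispaced grid is
$\Gamma_N\coloneqq\frac{2\pi}{N}\Z\subset\T$. We write $a\lesssim b$ if
$a\le Cb$. Here and below, $c$ and $C$ are positive absolute constants that may
change from line to line. Since $\frac2\pi\arcsin v\le v$ on $[0,1]$,
\begin{equation}
  \label{eq: strip}
  u\{\theta : |\langle x,e_\theta\rangle|\le v|x|\}\le v,
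  \qquad x\in\R^2\setminus\{0\},\ v>0 .
\end{equation}

\subsection{The Orbit Metric}

For a finite signed measure $f$ on $\R^2$, let $\|f\|\coloneqq|f|(\R^2)$, and
let $\Rad_\theta[f]$ be its pushforward under $\langle\cdot,e_\theta\rangle$.
The set $\Prob_2^*(\R^2)$ consists of the probability measures with finite
second moments and positive definite covariance $\Sigma_\mu$. With the mean
$m_\mu$, the \emph{whitened measure} $\Wht[\mu]$ is the pushforward of $\mu$
under $\Sigma_\mu^{-1/2}(\cdot-m_\mu)$. The WR-CDT \emph{slice}
$X_\mu(\theta)\in\Leb^2(0,1)$ is the quantile function of
$\Rad_\theta[\Wht[\mu]]$. It is obtained from one projection of $\mu$
\cite[\S\,3]{sonis}. As $X_\mu=X_{\Wht[\mu]}$, we assume from now on that $\mu$
and $\nu$ are \emph{whitened}, i.e.\ have mean $0$ and covariance $I_2$.

On the line, the monotone coupling is optimal for every convex function of the
difference \cite[\S\,2]{santambrogio}. In particular,
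$\|X_\mu(\theta)-X_\nu(\theta)\|=\Wass_2(\Rad_\theta[\mu],\Rad_\theta[\nu])$,
and $\Wass_1\le\Wass_2$ is the $\Leb^1$-distance of the quantile functions as
well as of the distribution functions. The group $\Orth_2(\R)$ acts on $\T$ by
$g\theta=\pm\theta+\alpha$. The metric of \cite[\S\,5]{sonis} is
\begin{equation*}
  \dA(\mu,\nu)\coloneqq\min_{g\in\Orth_2(\R)}\|r_g\|_{\Leb^2(u)},
  \qquad
  r_g(\theta)\coloneqq\|X_\mu(\theta)-X_\nu(g\theta)\|.
\end{equation*}
It vanishes exactly if $\nu$ lies in the affine class $[\mu]$. Choosing
$g=\mathrm{id}$ gives the sliced Wasserstein distance, so that
$\dA\le\SWass_2\le2$. The next bound is standard, cf.~\cite{sisouk}.

\begin{lemma}
  \label{lem: lip}
  It holds $\|X_\mu(\theta)-X_\mu(\theta')\|\le|\theta-\theta'|$.
\end{lemma}
\begin{proof}
  Couple both projections through the same point $x\sim\mu$. The cost is
  $\int\langle x,e_\theta-e_{\theta'}\rangle^2\dd\mu=|e_\theta-e_{\theta'}|^2$.
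  \qed
\end{proof}

\subsection{Angular Designs}

A \emph{rule with $N$ angles} observes $X_\mu(\theta)$ and $X_\nu(\theta)$ for
$\theta$ in a \emph{design} $\Theta\subset\T$ with $|\Theta|\le N$, and returns
a number $\hat d$. Slices are observed exactly. The design may be \emph{fixed},
\emph{random}, or \emph{adaptive}, where each angle may also depend on the
previous observations. Randomized rules are assumed to be measurable. The error
of a rule is
\begin{equation*}
  \err(\hat d)\coloneqq\sup_{\mu,\nu\in\Prob_2^*(\R^2)}
  \bigl(\E\,|\hat d-\dA(\mu,\nu)|^2\bigr)^{1/2}.
\end{equation*}
Apart from the sampling of quantile levels, the rule of \cite[\S\,6]{sonis} is
\begin{equation*}
  d_N\coloneqq\min_{g:\,g\Gamma_N=\Gamma_N}
  \Bigl(\frac1N\sum_{\theta\in\Gamma_N}r_g(\theta)^2\Bigr)^{1/2}.
\end{equation*}

\subsection{Ambiguity of Equispaced Grids}

We use a continuous version of a classical example, the alternating vertices
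of a regular polygon, cf.~\cite{renyi,matousek}. For $N\ge3$ and
$z\in\mathbb C$ with $|z|\le1$, let $\mu_z$ be the law of $\sqrt2\,e_\varphi$,
where $\varphi$ has the $u$-density $1+\re(z\mathrm e^{\ii N\varphi})$. These
measures are whitened, and $\mu_0$ is rotation invariant.

\begin{lemma}
  \label{lem: circle}
  The slice $X_{\mu_z}(\theta)$ depends only on
  $a\coloneqq\re(z\mathrm e^{\ii N\theta})$, and
  \begin{equation*}
    \frac{|z|}{4N}\le\dA(\mu_z,\mu_0)\le\frac{|z|}{N}.
  \end{equation*}
\end{lemma}
\begin{proof}
  The projection is the law of $\sqrt2\cos\psi$, where $\psi\in[0,\pi]$ has the
  density $(1+a\cos N\psi)/\pi$. The map $\psi\mapsto\psi+a\sin(N\psi)/N$ makes
  $\psi$ uniform, so the projections of $\mu_z$ and $\mu_0$ satisfy
  $\Wass_2\le\sqrt2|a|/N$. Their distribution functions give
  \begin{equation*}
    \Wass_1=\frac{\sqrt2|a|}{\pi N}\int_0^\pi|\sin N\psi|\sin\psi\dd\psi
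    \ge\frac{\sqrt2|a|}{\pi N}\int_0^\pi\sin^2(N\psi)\sin^2\psi\dd\psi
    =\frac{\sqrt2|a|}{4N}.
  \end{equation*}
  Now use $\int a^2\dd u=|z|^2/2$ and the fact that $X_{\mu_0}$ is constant.
  \qed
\end{proof}

In particular, $\mu_\ii$ and $\mu_0$ have the same slices on $\Gamma_N$,
although their distance is at least $1/(4N)$. Rotating the grid does not help.

\begin{theorem}
  \label{thm: equi}
  Let $N\ge3$. Then $\err(d_N)\le3\pi/N$. Every rule with design
  $\theta_0+\Gamma_N$, where $\theta_0$ is fixed or random, satisfies
  $\err(\hat d)\ge c/N$.
\end{theorem}
\begin{proof}
  By Lem.~\ref{lem: lip}, $r_g(\theta)$ is $2$-Lipschitz in $\theta$ and
  $1$-Lipschitz in $\alpha$. Rounding both to $\Gamma_N$ gives the upper bound.

  For the lower bound, apply the rule to $(\mu_z,\mu_0)$ with $z$ uniform on
  the unit disc, and condition on the randomness of the rule. Then
  $\zeta\coloneqq z\mathrm e^{\ii N\theta_0}$ is uniform on the disc, and
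  $\hat d$ depends only on $\re\zeta$. Let
  $Z\coloneqq[-\frac1{20},\frac1{20}]+\ii[0,\frac1{20}]$. By
  Lem.~\ref{lem: circle}, the true distance is at most $1/(10N)$ at
  $\zeta\in Z$ and at least $1/(5N)$ at $\zeta+\frac45\ii$. At one of these two
  points the error is at least $1/(20N)$. Hence
  $\err(\hat d)^2\ge\frac{1}{200\pi}(20N)^{-2}$.
  \qed
\end{proof}

\section{Closeness Tests and Invisible Measures}

We show that a signed measure which is invisible from a random set of angles
has small binned projections on average. The measure may be chosen after the
angles. We need two known results.

\begin{lemma}[{\cite[Thm.~1]{chan}}]
  \label{lem: test}
  For every alphabet $\Omega$ with $K\ge2$ letters and every
  $\varepsilon\in(0,1]$, there are an integer
  $s\lesssim K^{2/3}\varepsilon^{-4/3}+K^{1/2}\varepsilon^{-2}$ and a function
  $T:\Omega^s\times\Omega^s\to[0,1]$ with the following property. For all
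  distributions $p,q$ on $\Omega$, the mean of $T$ under
  $p^{\otimes s}\otimes q^{\otimes s}$ is at most $\frac13$ if $p=q$, and at
  least $\frac23$ if $\|p-q\|_1\ge\varepsilon$.
\end{lemma}

Here $T$ is the probability that the tester of \cite{chan} answers
``different'' on the given samples.

\begin{lemma}[{\cite{haussler,blumer}}]
  \label{lem: net}
  Let a semialgebraic family of subsets of the unit circle cut out at most
  $\Pi$ subsets from any $2M$ points, and let $\eta M\ge8$. With probability at
  least $1-2\Pi\,2^{-\eta M/2}$, a sample of $M$ independent uniform points
  meets every member $B$ of the family with $u(B)>\eta$.
\end{lemma}

Semialgebraicity only serves to ensure measurability. As in Maurey's empirical
method \cite{pisier}, we replace a measure by a finite sample. Our sample is
too small to approximate the projections, but it is large enough to test them.

\begin{proposition}
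  \label{prop: hit}
  Let $M\ge3$ and $m\coloneqq M/\log^2M$. With probability at least $1-1/M$, a
  set $\Xi$ of $M$ independent uniform angles has the following property.
  Let $f$ be any finite signed measure on $\R^2$, and let
  \begin{equation*}
    V(\theta)\coloneqq\sum_{k=1}^K
    \bigl|\Rad_\theta[f]\bigl((\tau+(k-1)b,\tau+kb]\bigr)\bigr|
  \end{equation*}
  with any $K\ge1$, $\tau\in\R$ and $b>0$. If $V$ vanishes on $\Xi$, then
  \begin{equation*}
    \int_\T V\dd u\lesssim
    \bigl(K^{1/2}m^{-3/4}+K^{1/4}m^{-1/2}\bigr)\|f\|.
  \end{equation*}
\end{proposition}
\begin{proof}
  By scaling and dilating $f$, it suffices to treat $\|f\|=1$ and $b=1$. Then
  $V\le1$, so the claim is trivial for $K>M^2$.

  \emph{Choice of $\Xi$.}
  Fix $K\le M^2$ and a power of two $\varepsilon\in[1/M,1]$. Take $s$ and $T$
  from Lem.~\ref{lem: test} for $\Omega=\{0,\dots,K\}$, and set
  $\rho\coloneqq\lceil18\log(8M)\rceil$. For $w=(x,y)\in\R^2\times\R$, let
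  $\beta_\theta(w)\coloneqq k$ if $\langle x,e_\theta\rangle-y\in(k-1,k]$ with
  $1\le k\le K$, and $\beta_\theta(w)\coloneqq0$ otherwise. For a list
  $\mathbf w=(\mathbf w_i^+,\mathbf w_i^-)_{i\le\rho}$ with
  $\mathbf w_i^\pm\in(\R^3)^s$, define
  \begin{equation*}
    B_{\mathbf w}\coloneqq\Bigl\{\theta:\frac1\rho\sum_{i=1}^\rho
    T\bigl(\beta_\theta(\mathbf w_i^+),\beta_\theta(\mathbf w_i^-)\bigr)
    >\frac12\Bigr\},
  \end{equation*}
  where $\beta_\theta$ acts entrywise. These sets form a semialgebraic family,
  which does not depend on $f$ or $\tau$. For $2M$ given angles, the values
  $\beta_\theta(w)$ are determined by the face containing $w$ in an arrangement
  of $2M(K+1)$ planes in $\R^3$. There are at most $C(MK)^3\le M^C$ faces, and
  $\mathbf w$ has $2\rho s$ entries, so $\Pi\le M^{C\rho s}$. By
  Lem.~\ref{lem: net}, with probability at least $1-M^{-4}$,
  \begin{equation}
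    \label{eq: net}
    B_{\mathbf w}\cap\Xi=\emptyset
    \quad\Longrightarrow\quad
    u(B_{\mathbf w})\le Cs/m
    \qquad\text{for all }\mathbf w.
  \end{equation}
  There are at most $M^3$ pairs $(K,\varepsilon)$. We fix $\Xi$ such that
  \eqref{eq: net} holds for all of them.

  \emph{Choice of $\mathbf w$.}
  Let $V$ vanish on $\Xi$. With the Jordan decomposition $f=f^+-f^-$, define
  probability measures on $\R^3$ by
  \begin{equation*}
    P^\pm\coloneqq f^\pm\otimes\delta_\tau+(1-\|f^\pm\|)\,\delta_0 .
  \end{equation*}
  Since $\beta_\theta(0)=0$, the laws of $\beta_\theta$ under $P^+$ and $P^-$
  coincide if $V(\theta)=0$, and their $\ell^1$-distance is always at least
  $V(\theta)$. Let $F\coloneqq\{V\ge\varepsilon\}$, and draw the entries of
  $\mathbf w_i^\pm$ independently from $P^\pm$. By Hoeffding's inequality, each
  $\theta\in\Xi$ lies in $B_{\mathbf w}$, and each $\theta\in F$ lies outside
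  $B_{\mathbf w}$, with probability at most $\mathrm e^{-\rho/18}\le1/(8M)$.
  Thus $B_{\mathbf w}$ meets $\Xi$ with probability at most $\frac18$. By
  Markov's inequality, $u(F\setminus B_{\mathbf w})>u(F)/2$ has probability at
  most $\frac14$. Some $\mathbf w$ avoids both events, and \eqref{eq: net}
  gives
  \begin{equation*}
    u\{V\ge\varepsilon\}\lesssim
    \min\Bigl\{1,\frac{K^{2/3}}{m\,\varepsilon^{4/3}}
    +\frac{K^{1/2}}{m\,\varepsilon^{2}}\Bigr\}.
  \end{equation*}
  Finally, $\int V\dd u\le2/M+\sum_\varepsilon2\varepsilon\,
  u\{V\ge\varepsilon\}$. For $q\in\{\frac43,2\}$ and $A>0$, the dyadic sum
  $\sum_\varepsilon\varepsilon\min\{1,A\varepsilon^{-q}\}$ is at most
  $CA^{1/q}$, which yields the assertion.
  \qed
\end{proof}

\section{Fixed Designs beyond the Equispaced Rate}

Let $N$ be large, $M\coloneqq\lfloor N/2\rfloor$ and $h\coloneqq2\pi/M$. We fix
a set $\Xi$ as in Prop.~\ref{prop: hit} whose $M$ directions are pairwise
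non-parallel, which holds almost surely. Our design is
\begin{equation*}
  \Theta_N\coloneqq\Xi\cup\Gamma_M .
\end{equation*}
For a signed measure $f$, we write
$G_\theta(t)\coloneqq\Rad_\theta[f]((t,\infty))$. Prop.~\ref{prop: hit}
controls the fine oscillations of $G_\theta$. Its coarse part is small because
an invisible measure has almost no low frequencies, a principle that goes back
to Logan \cite{logan}.

\begin{lemma}
  \label{lem: tails}
  Let $f$ be a finite signed measure with finite second moments and
  $\Rad_\theta[f]=0$ for all $\theta\in\Theta_N$. Then
  \begin{equation}
    \label{eq: weighted}
    \int_\T\int_\R|t|\,|G_\theta(t)|\dd t\dd u
    \lesssim M^{-8/7}\log M\int_{\R^2}|x|^2\dd|f| .
  \end{equation}
  If $f$ is supported in the unit disc, then
  \begin{equation}
    \label{eq: compact}
    \int_\T\int_\R|G_\theta(t)|\dd t\dd u
    \lesssim M^{-5/4}(\log M)^{3/2}\,\|f\| .
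  \end{equation}
\end{lemma}
\begin{proof}
  Note that $f(\R^2)=0$. Let $t_0\in\R$ and $0<b\le1$. We apply
  Prop.~\ref{prop: hit} with $K=\lceil2/b\rceil$ and integrate over
  $\tau\in[t_0,t_0+b]$. Restricting $f$ to $\{|x|>t_0\}$ does not change $V$.
  With $\omega(b)\coloneqq b^{1/2}m^{-3/4}+b^{3/4}m^{-1/2}$, we obtain
  \begin{equation}
    \label{eq: modulus}
    \int_\T\int_{t_0}^{t_0+2}|G_\theta(t)-G_\theta(t+b)|\dd t\dd u
    \lesssim\omega(b)\,|f|(\{|x|>t_0\}).
  \end{equation}

  For \eqref{eq: weighted}, let $\phi$ be a smooth probability density
  supported in $[0,1]$, with distribution function $\Phi$. Set
  \begin{equation*}
    H_\theta(t)\coloneqq\int_0^1G_\theta(t+by)\phi(y)\dd y
    =\int_{\R^2}\Phi\Bigl(\frac{\langle x,e_\theta\rangle-t}{b}\Bigr)\dd f(x).
  \end{equation*}
  This function is $C^2$ in $\theta$ and vanishes on $\Gamma_M$. Rolle's
  theorem on each grid cell gives
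  $\int|H_\theta(t)|\dd u\le h^2\int|\partial_\theta^2H_\theta(t)|\dd u$. The
  second $\theta$-derivative of the last integrand is bounded by
  $b^{-2}|x|^2|\phi'|+b^{-1}|x|\phi$, evaluated at
  $(\langle x,e_\theta\rangle-t)/b$. For $t\in[2,4]$, it vanishes unless
  $\langle x,e_\theta\rangle\in[2,5]$. This requires $|x|\ge2$ and, by
  \eqref{eq: strip}, confines $\theta$ to a set of measure at most $5/|x|$. For
  such $\theta$, its integral over $t$ is at most $C|x|^2/b$. Bounding
  $G_\theta-H_\theta$ by \eqref{eq: modulus}, we arrive at
  \begin{equation*}
    \int_\T\int_2^4|G_\theta(t)|\dd t\dd u
    \lesssim\Bigl(\omega(b)+\frac{h^2}{b}\Bigr)\int_{|x|\ge2}|x|\dd|f| .
  \end{equation*}
  For $b=M^{-6/7}$, the bracket is at most $C\delta$ with
  $\delta\coloneqq M^{-8/7}\log M$. All dilates of $f$ satisfy the same
  hypothesis. Hence, for every $R>0$,
  \begin{equation*}
    \int_\T\int_{2R}^{4R}t\,|G_\theta(t)|\dd t\dd u
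    \lesssim\delta R\int_{|x|\ge2R}|x|\dd|f| .
  \end{equation*}
  We sum over $R\in2^\Z$ and use $\sum_{R\le|x|/2}R\le|x|$. Negative $t$
  contribute the same amount, since $G_\theta(-t)=-G_{\theta+\pi}(t)$ for
  almost all $t$.

  For \eqref{eq: compact}, note that $G_\theta$ is supported in $[-1,1]$. We
  split a shift by $y/M$, $y\in\R$, into $\lceil|y|\rceil$ equal steps and
  apply \eqref{eq: modulus} with $t_0\in\{-2,0\}$. This gives
  \begin{equation}
    \label{eq: shift}
    \int_\T\|G_\theta-G_\theta(\cdot-y/M)\|_{\Leb^1(\R)}\dd u
    \lesssim(1+|y|)\,\omega(1/M)\,\|f\| .
  \end{equation}
  For $k<M$, the homogeneous polynomial
  $\xi\mapsto\int\langle x,\xi\rangle^k\dd f$ vanishes on $M$ distinct lines,
  hence identically. By Taylor's formula, the Fourier transforms satisfy
  \begin{equation*}
    |\widehat G_\theta(v)|=|\widehat f(ve_\theta)|/|v|
    \le\|f\|\,|v|^{M-1}/M! .
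  \end{equation*}
  Let $\kappa$ be a Schwartz function with $\int\kappa=1$,
  $|\widehat\kappa|\le1$ and
  $\operatorname{supp}\widehat\kappa\subset[-\frac14,\frac14]$, and set
  $\kappa_M\coloneqq M\kappa(M\cdot)$. Fourier inversion yields
  $\|G_\theta*\kappa_M\|_\infty\le(\mathrm e/4)^M\|f\|$. Moreover,
  \begin{equation*}
    \|G_\theta\|_{\Leb^1}\le\|G_\theta-G_\theta*\kappa_M\|_{\Leb^1}
    +2\|G_\theta*\kappa_M\|_\infty .
  \end{equation*}
  By \eqref{eq: shift}, the mean of the first term is at most
  $C\omega(1/M)\|f\|$. It remains to note that
  $\omega(1/M)\lesssim M^{-5/4}(\log M)^{3/2}$.
  \qed
\end{proof}

The equispaced half of the design converts these $\Leb^1$-bounds into bounds
for the quadratic cost.

\begin{lemma}
  \label{lem: interp}
  Let $\mu,\nu$ be whitened with $X_\mu=X_\nu$ on $\Gamma_M$, let
  $f=\mu-\nu$, and let $0<\lambda\le1/h$. Then
  \begin{equation*}
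    \SWass_2^2(\mu,\nu)\le\frac{32h^2}{\lambda}
    +8\lambda h\int_\T\int_\R|t|\,|G_\theta(t)|\dd t\dd u .
  \end{equation*}
\end{lemma}
\begin{proof}
  The functions $\psi_\pm(a)\coloneqq a\pm\lambda h|a|$ are non-decreasing.
  Consider the cost
  \begin{align*}
    q(a,a')&\coloneqq\bigl(|a-a'|-\lambda h(|a|+|a'|)\bigr)_+^2\\
    &\phantom{:}=\bigl(\psi_-(a)-\psi_+(a')\bigr)_+^2
    +\bigl(\psi_-(a')-\psi_+(a)\bigr)_+^2 .
  \end{align*}
  Each summand is a convex function of a difference of non-decreasing
  transforms. Hence the monotone coupling of $\Rad_\theta[\mu]$ and
  $\Rad_\theta[\nu]$ minimizes the mean of $q$. Denote this minimum by
  $q_\theta$.

  Let $\theta'\in\Gamma_M$ be closest to $\theta$. By gluing along the common
  projection, we couple $x\sim\mu$ and $x'\sim\nu$ such that
  $\langle x-x',e_{\theta'}\rangle=0$. Then $a=\langle x,e_\theta\rangle$ and
  $a'=\langle x',e_\theta\rangle$ satisfy $|a-a'|\le h(|x|+|x'|)$, so that
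  \begin{equation*}
    q_\theta\le2h^2\int_{\lambda|\langle x,e_\theta\rangle|<|x|}
    |x|^2\dd(\mu+\nu)(x).
  \end{equation*}
  By \eqref{eq: strip}, it follows that $\int q_\theta\dd u\le8h^2/\lambda$.
  Distinguishing whether $|a-a'|$ exceeds $2\lambda h(|a|+|a'|)$, we have for
  all $a,a'\in\R$
  \begin{equation*}
    |a-a'|^2-4q(a,a')\le2\lambda h(|a|+|a'|)|a-a'|
    \le8\lambda h\Bigl|\int_a^{a'}|t|\dd t\Bigr| .
  \end{equation*}
  Under the monotone coupling, almost every $t$ lies between $a$ and $a'$ with
  probability $|G_\theta(t)|$. Taking means and integrating over $\theta$
  finishes the proof.
  \qed
\end{proof}

\begin{theorem}
  \label{thm: fixed}
  All whitened $\mu,\nu$ with $X_\mu=X_\nu$ on $\Theta_N$ satisfy
  \begin{equation*}
    \dA(\mu,\nu)\le\SWass_2(\mu,\nu)\lesssim N^{-29/28}(\log N)^{1/4}.
  \end{equation*}
  If both are supported in the disc of radius $R$ about the origin, then
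  \begin{equation*}
    \dA(\mu,\nu)\le\SWass_2(\mu,\nu)\lesssim R\,N^{-9/8}(\log N)^{3/4}.
  \end{equation*}
  On each of the two classes, a deterministic rule with the fixed design
  $\Theta_N$ computes $\dA$ with an error of the stated order.
\end{theorem}
\begin{proof}
  Let $f=\mu-\nu$, so that $\int|x|^2\dd|f|\le4$. The first bound follows from
  \eqref{eq: weighted} and Lem.~\ref{lem: interp} with
  $\lambda=M^{1/14}(\log M)^{-1/2}$.

  For bounded support, turning the direction by at most $h/2$ moves each
  projected point, and hence each quantile, by at most $Rh/2$. Comparing with
  the closest angle of $\Gamma_M$ gives
  $\|X_\mu(\theta)-X_\nu(\theta)\|_\infty\le Rh$. By \eqref{eq: compact},
  applied to a dilate of $f$,
  \begin{equation*}
    \SWass_2^2(\mu,\nu)\le Rh\int_\T\|G_\theta\|_{\Leb^1}\dd u
    \lesssim R^2M^{-9/4}(\log M)^{3/2}.
  \end{equation*}

  For arbitrary inputs $\mu,\nu$ from one of the classes, the rule selects any
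  $\mu',\nu'$ in that class with the observed slices and returns
  $\dA(\mu',\nu')$. Its error is at most $\dA(\mu,\mu')+\dA(\nu,\nu')$.
  \qed
\end{proof}

\section{The Optimal Exponent for Random Designs}

We now give an explicit rule with a random design. It combines multilevel
Monte Carlo \cite{heinrich,giles} with the birthday effect known from sublinear
shift finding \cite{andoni}: two sparse sets of angles contain matching pairs
for every rotation. A soft threshold makes all corrections non-negative and
proportional to the residual. This keeps the estimate accurate near distance
zero, where the square root would otherwise amplify the error.

Let $n\coloneqq\lfloor N/81\rfloor\ge2$ and
$J\coloneqq\lceil\frac12\log_2n\rceil$. For $0\le j\le J$, set
\begin{equation*}
  L_j\coloneqq2^jn,\qquad h_j\coloneqq2\pi/L_j,\qquad p_j\coloneqq(2/5)^j .
\end{equation*}
For $1\le j\le J$, let $A_j$ and $B_j$ contain each point of $\Gamma_{L_j}$
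with probability $p_j$, all choices being independent. The design $\Theta$
consists of $\Gamma_n$ and, for each $j\ge1$, of the points of $\Gamma_{L_j}$
within distance $2h_j$ of $A_j\cup B_j$. The mean of $\sum_j(|A_j|+|B_j|)$ is
at most $8n$. By Chernoff's bound,
\begin{equation}
  \label{eq: size}
  \Pp(|\Theta|>N)\le\Pp\Bigl(\sum\nolimits_j(|A_j|+|B_j|)>16n\Bigr)
  \le\mathrm e^{-2n}.
\end{equation}

Let $\pi_j:\T\to\Gamma_{L_j}$ round down. For $g\theta=\pm\theta+\alpha$, set
$g_j(\theta)\coloneqq\pm\pi_j\theta+\pi_j\alpha$ and
\begin{equation*}
  \ell_j(\theta)\coloneqq
  \bigl(\|X_\mu(\pi_j\theta)-X_\nu(g_j(\theta))\|-3h_j\bigr)_+ .
\end{equation*}
Our estimate is $\tilde d\coloneqq\min_g\sqrt{S_g}$, where
\begin{equation}
  \label{eq: estimator}
  S_g\coloneqq\frac1n\sum_{a\in\Gamma_n}\ell_0(a)^2
  +\sum_{j=1}^J\frac1{L_jp_j^2}
  \sum_{\substack{a\in A_j\\ g_j(a)\in B_j}}
  \bigl(\ell_j(a)^2-\ell_{j-1}(a)^2\bigr).
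\end{equation}
Since $|\pi_j\theta-\pi_{j-1}\theta|\le h_j$ and
$|g_j(\theta)-g_{j-1}(\theta)|\le2h_j$, only slices with angles in $\Theta$
occur. Moreover, all $\ell_j$, and hence $S_g$, depend only on the sign and on
$\pi_J\alpha$. The minimum is thus taken over at most $2L_J\le4n^{3/2}$ values.

\begin{lemma}
  \label{lem: levels}
  It holds $r_g-6h_j\le\ell_j\le r_g$ and, for $j\ge1$,
  $0\le\ell_j-\ell_{j-1}\le6h_j$. In particular, $S_g\ge0$.
\end{lemma}
\begin{proof}
  By Lem.~\ref{lem: lip}, the norm in the definition of $\ell_j$ differs by at
  most $3h_j$ from $r_g$, and by at most $3h_j$ from the norm in $\ell_{j-1}$.
  The threshold decreases by exactly $3h_{j-1}-3h_j=3h_j$.
  \qed
\end{proof}

\begin{proposition}
  \label{prop: tails}
  Let $d\coloneqq\dA(\mu,\nu)$. If $d=0$, then $\tilde d=0$. In general, for
  $t>0$,
  \begin{equation*}
    \E(\tilde d-d)_+^2\lesssim n^{-3},
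    \qquad
    \Pp(\tilde d\le d-6h_J-t)\le4n^{3/2}\exp(-ct^2n^3).
  \end{equation*}
\end{proposition}
\begin{proof}
  Fix $g$ and let $D_g\coloneqq\|\ell_J\|_{\Leb^2(u)}$. If $D_g=0$, then all
  $\ell_j$ vanish and $S_g=0$. Let $D_g>0$. As $g_j$ permutes $\Gamma_{L_j}$,
  the events $\{a\in A_j,\ g_j(a)\in B_j\}$, indexed by $j$ and
  $a\in\Gamma_{L_j}$, are independent and have probability $p_j^2$. Both
  $\ell_j$ and $\ell_{j-1}$ are constant on the cells $[a,a+h_j)$. Hence the
  mean of \eqref{eq: estimator} telescopes to $\E S_g=D_g^2$.

  By Lem.~\ref{lem: levels}, $0\le\ell_j^2-\ell_{j-1}^2\le12h_j\ell_J$. Thus
  $S_g$ is a constant plus a sum of independent non-negative variables, whose
  second moments add up to
  \begin{equation*}
    v=\sum_{j=1}^J
    \frac{\|\ell_j^2-\ell_{j-1}^2\|_{\Leb^2(u)}^2}{L_jp_j^2}
    \lesssim\frac{D_g^2}{n^3}\sum_{j\ge1}\Bigl(\frac{25}{32}\Bigr)^j
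    \lesssim\frac{D_g^2}{n^3}.
  \end{equation*}
  From $\sqrt{S_g}-D_g\le(S_g-D_g^2)/(2D_g)$, we get
  \begin{equation}
    \label{eq: upper}
    \E\bigl(\sqrt{S_g}-D_g\bigr)_+^2\le v/(4D_g^2)\lesssim n^{-3}.
  \end{equation}
  Since $\mathrm e^{-y}\le1-y+y^2/2$ for $y\ge0$, the exponential Markov
  inequality gives $\Pp(S_g\le D_g^2-y)\le\exp(-y^2/(2v))$. The event
  $\sqrt{S_g}\le D_g-t$ implies $S_g\le D_g^2-tD_g$. Therefore,
  \begin{equation}
    \label{eq: lower}
    \Pp\bigl(\sqrt{S_g}\le D_g-t\bigr)\le\exp(-ct^2n^3).
  \end{equation}
  Both \eqref{eq: upper} and \eqref{eq: lower} are trivial if $D_g=0$ or $v=0$.

  By Lem.~\ref{lem: levels}, an optimal alignment has $D_g\le d$, and every
  alignment has $D_g\ge d-6h_J$. The first fact yields the claim for $d=0$ and,
  with \eqref{eq: upper}, the moment bound. The second fact, \eqref{eq: lower}
  and a union bound yield the tail bound.
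  \qed
\end{proof}

\begin{theorem}
  \label{thm: random}
  Let $\hat d\coloneqq\tilde d$ if $|\Theta|\le N$. Otherwise, observe nothing
  and let $\hat d\coloneqq0$. This is a non-adaptive rule with $N$ angles, it
  returns $0$ whenever $\nu\in[\mu]$, and
  \begin{equation*}
    \err(\hat d)\lesssim N^{-3/2}\sqrt{\log N}.
  \end{equation*}
\end{theorem}
\begin{proof}
  Since $h_J\le2\pi n^{-3/2}$, integrating the tail bound of
  Prop.~\ref{prop: tails} gives $\E(d-\tilde d)_+^2\lesssim n^{-3}\log n$. The
  positive part of $\tilde d-d$ is bounded there as well. By \eqref{eq: size}
  and $d\le2$, the event $|\Theta|>N$ adds at most $4\mathrm e^{-2n}$ to the
  mean squared error.
  \qed
\end{proof}

For each sign, a pair in $\Gamma_n\times\Gamma_n$ or $A_j\times B_j$ determines
$\pi_j\alpha$, and thus one term of \eqref{eq: estimator}. All $S_g$ together
therefore need $\mathcal O(N^2)$ comparisons of slices.

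For the converse, we hide a bump at a random angle, as in \cite{bakhvalov}. The
bump has to come from a measure. We obtain it from a perturbation whose
spectrum lies in a thin double cone, a known source of non-uniqueness
\cite{belisle}.

\begin{theorem}
  \label{thm: lower}
  Every adaptive randomized rule with $N\ge1$ angles satisfies
  $\err(\hat d)\ge cN^{-3/2}$.
\end{theorem}
\begin{proof}
  The measure $\mu$ with density $p(x)=\pi^{-1}(1+|x|^2/2)^{-3}$ is whitened
  and rotation invariant. Fix a real radial Schwartz function $\chi$ with
  $|\chi|\le p$ such that $\widehat\chi\ge0$ is supported in the unit disc and
  $\widehat\chi(\xi)\ge c_0>0$ for $|\xi|\le\frac12$. With $K\coloneqq2N$, let
  $\nu_\alpha$ have the density
  \begin{equation*}
    p(x)+\chi(x)\cos(K\langle x,e_\alpha\rangle).
  \end{equation*}
  The measures $\nu_\alpha$ are rotations of each other, and
  \begin{equation*}
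    \widehat\nu_\alpha(\xi)-\widehat\mu(\xi)
    =\tfrac12\widehat\chi(\xi-Ke_\alpha)+\tfrac12\widehat\chi(\xi+Ke_\alpha).
  \end{equation*}
  This difference vanishes near the origin, so $\nu_\alpha$ is a whitened
  probability measure. It vanishes on the line $\R e_\theta$ if
  $|\sin(\theta-\alpha)|>1/K$, and then
  $X_{\nu_\alpha}(\theta)=X_\mu(\theta)$.

  If $|\sin(\theta-\alpha)|\le1/(2K)$, the difference is at least $c_0/2$ at
  $\xi=ve_\theta$ with $v=K\cos(\theta-\alpha)$. As
  $t\mapsto\mathrm e^{-\ii vt}$ is $K$-Lipschitz, the two projections satisfy
  $\Wass_2\ge\Wass_1\ge c_0/(2K)$. These angles have measure at least
  $1/(\pi K)$, and $X_\mu$ is constant. Hence
  \begin{equation*}
    \Delta\coloneqq\dA(\mu,\nu_\alpha)\ge\frac{c_0}{2\sqrt\pi}K^{-3/2}.
  \end{equation*}

  Let $\alpha$ be uniform, and run the rule with the same random choices on
  $(\mu,\mu)$ and on $(\mu,\nu_\alpha)$. The angles of the first run do not
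  depend on $\alpha$. By \eqref{eq: strip}, all of them satisfy
  $|\sin(\theta-\alpha)|>1/K$ with probability at least $1-N/K=\frac12$. In
  that case both runs coincide, and their squared errors add up to at least
  $\Delta^2/2$. Thus $2\err(\hat d)^2\ge\Delta^2/4$.
  \qed
\end{proof}

We finally obtain a version of the margin guarantee in \cite[\S\,5]{sonis} for
finitely many angles.

\begin{corollary}
  \label{cor: margin}
  Let the templates $\mu^1,\dots,\mu^k\in\Prob_2^*(\R^2)$, $k\ge2$, have
  pairwise distances at least $\gamma>0$, and let
  $\dA(\mu^i,\nu)\le\gamma/4$. If
  \begin{equation*}
    N\ge C\gamma^{-2/3}\bigl(\log(2k/\gamma)\bigr)^{1/3},
  \end{equation*}
  then nearest-template classification by $\hat d$, with one common design,
  assigns $\nu$ to $\mu^i$ with probability at least $\frac9{10}$. Conversely,
  already for $k=2$, such a guarantee requires $N\ge c\gamma^{-2/3}$ for any
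  rule, and $N\ge1/(4\gamma)$ for any rule with design $\Gamma_N$, $N\ge3$.
\end{corollary}
\begin{proof}
  For large $C$, we have $6h_J\le\gamma/8$, and $\gamma^2n^3$ exceeds any
  prescribed multiple of $\log(kn)$. We apply Prop.~\ref{prop: tails} with
  $t=\gamma/8$ and \eqref{eq: size}. With probability at least $\frac9{10}$,
  the estimate is below $\gamma/2$ for $\mu^i$ and above $\gamma/2$ for all
  other templates, whose distance to $\nu$ is at least $3\gamma/4$.

  The templates $\mu$ and $\nu_0$ from Thm.~\ref{thm: lower} have distance at
  least $cN^{-3/2}$. The queries $\mu$ and $\nu_\alpha$ receive the same label
  with probability at least $\frac12$, so some query is misclassified with
  probability at least $\frac14$. For $\Gamma_N$, take $\mu_0$ and $\mu_\ii$
  from Lem.~\ref{lem: circle}.
  \qed
\end{proof}

\section{Conclusion}

The worst-case error of the orbit metric from $N$ projections decays with
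exponent $1$ for equispaced angles, with an exponent strictly larger than $1$
for a suitable fixed design, and with exponent $3/2$ for the best random
design. In the last case, the search over all orthogonal alignments costs at
most a factor $\sqrt{\log N}$, since the lower bound already holds for a
rotation invariant template.

We have not decided whether this factor is necessary. For fixed designs on
$\Prob_2^*(\R^2)$, we only locate the optimal exponent between $29/28$ and
$3/2$, and our design is obtained probabilistically. All results are worst-case
statements for exact slices. The measures that defeat equispaced grids are
concentrated on a curve, and whether irregular designs also pay off for
rasterized images at moderate $N$ remains to be tested.

\begin{thebibliography}{99}

\bibitem{andoni}
Andoni, A., Hassanieh, H., Indyk, P., Katabi, D.:
Shift finding in sub-linear time. In: SODA 2013, pp. 457--465 (2013)

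\bibitem{bakhvalov}
Bakhvalov, N.S.: On the approximate calculation of multiple integrals.
J. Complexity \textbf{31}, 502--516 (2015). Russian original 1959

\bibitem{beckmann}
Beckmann, M., Beinert, R., Bresch, J.: Generalizations of the normalized Radon
cumulative distribution transform for limited data recognition.
J. Math. Imaging Vis. \textbf{68}, 45 (2026)

\bibitem{belisle}
B\'elisle, C., Mass\'e, J.C., Ransford, T.: When is a probability measure
determined by infinitely many projections?
Ann. Probab. \textbf{25}, 767--786 (1997)

\bibitem{blumer}
Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the
Vapnik--Chervonenkis dimension. J. ACM \textbf{36}, 929--965 (1989)

\bibitem{bonneel}
Bonneel, N., Rabin, J., Peyr\'e, G., Pfister, H.: Sliced and Radon Wasserstein
barycenters of measures. J. Math. Imaging Vis. \textbf{51}, 22--45 (2015)

\bibitem{chan}
Chan, S.O., Diakonikolas, I., Valiant, G., Valiant, P.: Optimal algorithms for
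testing closeness of discrete distributions.
In: SODA 2014, pp. 1193--1203 (2014). arXiv:1308.3946

\bibitem{giles}
Giles, M.B.: Multilevel Monte Carlo path simulation.
Oper. Res. \textbf{56}, 607--617 (2008)

\bibitem{haussler}
Haussler, D., Welzl, E.: $\varepsilon$-nets and simplex range queries.
Discrete Comput. Geom. \textbf{2}, 127--151 (1987)

\bibitem{heinrich}
Heinrich, S.: Multilevel Monte Carlo methods. In: Large-Scale Scientific
Computing. LNCS, vol. 2179, pp. 58--67. Springer (2001)

\bibitem{khalfin}
Khalfin, L.A., Klebanov, L.B.: A solution of the computer tomography paradox
and estimating the distances between the densities of measures with the same
marginals. Ann. Probab. \textbf{22}, 2235--2241 (1994)

\bibitem{kolouri}
Kolouri, S., Park, S.R., Rohde, G.K.: The Radon cumulative distribution
transform and its application to image classification.
IEEE Trans. Image Process. \textbf{25}, 920--934 (2016)

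\bibitem{logan}
Logan, B.F.: The uncertainty principle in reconstructing functions from
projections. Duke Math. J. \textbf{42}, 661--706 (1975)

\bibitem{matousek}
Matou\v{s}ek, J., P\v{r}\'iv\v{e}tiv\'y, A., \v{S}kovro\v{n}, P.: How many
points can be reconstructed from $k$ projections?
SIAM J. Discrete Math. \textbf{22}, 1605--1623 (2008)

\bibitem{pisier}
Pisier, G.: Remarques sur un r\'esultat non publi\'e de B. Maurey.
S\'eminaire d'Analyse Fonctionnelle 1980--1981, exp. 5.
\'Ecole Polytechnique (1981)

\bibitem{renyi}
R\'enyi, A.: On projections of probability distributions.
Acta Math. Acad. Sci. Hungar. \textbf{3}, 131--142 (1952)

\bibitem{santambrogio}
Santambrogio, F.: Optimal Transport for Applied Mathematicians.
Birkh\"auser (2015)

\bibitem{sisouk}
Sisouk, K., Delon, J., Tierny, J.: A user's guide to sampling strategies for
sliced optimal transport. Trans. Mach. Learn. Res. (2025). arXiv:2502.02275

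\bibitem{sonis}
Sonis, C., Bresch, J., Kutyniok, G.: From affine transformations to orthogonal
orbits: A Radon--CDT metric on affine classes. arXiv:2611.40043 (2026)

\bibitem{tanguy}
Tanguy, E., Flamary, R., Delon, J.: Reconstructing discrete measures from
projections. Consequences on the empirical sliced Wasserstein distance.
arXiv:2304.12029 (2023)

\bibitem{minimax}
Computationally efficient minimax estimation of sliced Wasserstein distances.
arXiv:2612.26989 (2026)

\bibitem{restricted}
Sharp stability for restricted Cram\'er--Wold projections.
arXiv:2612.32456 (2026)

\end{thebibliography}
\end{document}
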